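# Overlays of Short Walks Bound the Risk of Graph Neural Networks at All Large Sizes, on Graphs of Bounded Degree Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph neural networks (GNNs) that are trained on short random walks in a large host graph and tested on the subgraph induced by a much longer walk. Our only structural assumption is a bound on the ratio of the largest to the smallest degree, so regular graphs of any degree are allowed. Firstly, we prove that a fixed number of neighbor samples cannot distinguish a long stationary walk from an *overlay*: a union of independent short walks with one random scalar intensity. The length of the short walks does not depend on the degree, size or mixing time of the host. Secondly, we deduce a bound for neighbor-sampling networks that holds simultaneously at all sufficiently large test lengths, without homophily. It yields guarantees for exact graph convolutional networks, including majority classification of nearly single-label subgraphs with linearly many distinct nodes. Thirdly, for locally convergent bounded-degree hosts with finitely many feature and label values, the bound is asymptotically exact: it equals the worst risk over all large sizes and all bounded-degree hosts with the same local statistics.

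## 1 Introduction

A GNN accepts graphs of any size, but its accuracy need not survive a change of size. Yehudai et al. (2021) traced this failure to a shift in the neighborhoods that the network sees. To guard against it, one has to know which shifts can occur.

The paper *In-distribution and Out-of-distribution Generalization for Graph Neural Networks*, cited below as IOG, poses this problem without a generative model. Its training and test graphs are induced by short and long random walks in one host graph. Its guarantee concerns regular hosts and walks too short to cross a label boundary, and the network receives only a resampled piece of the test graph. IOG observes good accuracy outside these restrictions and asks for a wider theory.

The difficulty is that a long walk may return to a region after an arbitrarily long absence and add neighbors to nodes it has already seen. Such returns depend on global structure that short walks do not reveal. We show that all of this structure acts through a single number.

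**Size Generalization Bounds.** Most positive results assume that small and large graphs share a model or limit, such as a block model (Baranwal et al., 2021), a graphon (Maskey et al., 2022) or a graphop (Le & Jegelka, 2023). Levin et al. (2025) and Keriven & Viegas (2026) give general frameworks of this kind. Alimohammadi et al. (2023) use local limits to compare training on sampled subgraphs with training on the whole host. In our setting there is no common limit, because the test neighborhoods keep changing with the walk length.

**Traces of Random Walks.** The closest mathematical work concerns random interlacements (Sznitman, 2010; Teixeira, 2009). They describe the local trace of a walk on a torus (Windisch, 2008) and, with a random intensity, on cylinders (Sznitman, 2009; Windisch, 2010). Dereich (2024) treats more general graphs under mixing assumptions and a strengthened form of local convergence. These results look around a node chosen independently of the walk. We look around the walk itself, as a GNN does, and we require neither mixing nor a local limit. Our cloud of short walks is the finitary interlacement of Bowen (2019).

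**Our Contributions.**

- On every host of bounded degree ratio, neighbor sampling sees a long walk as a mixture of overlays of short walks (Theorem 3.1). The constants do not depend on the degree, so hypercubes and dense regular graphs are included. The statement fails without a bound on the ratio (Proposition 3.2).
- The training loss under the worst overlay bounds the test risk of neighbor-sampling networks at all large lengths at once, with an in-distribution number of labels (Theorem 4.1). The learner must be able to run additional unlabelled short walks.
- For bounded-degree local limits with finitely many feature and label values, this loss is the exact worst case consistent with local observations (Theorem 4.2).

## 2 BACKGROUND INFORMATION

We use the following notation.

- A *host* $G=(V,E)$ is a finite simple graph without isolated nodes, possibly disconnected. Nodes have features $x_v$ and labels $y_v$.
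- The minimum degree is $d$. The *degree ratio* is at most $\Delta$ if all degrees lie in $[d,\Delta d]$. The closed neighborhood of $v$ is $\mathcal N[v]$, and $\operatorname{vol}(S)=\sum_{v\in S}\deg v$.
- A length-$M$ walk $u_1,\dots,u_M$ is a simple random walk started from $\pi(v)=\deg v/\operatorname{vol}(V)$. Its node set $U_M$ induces the test graph $G_M$.

**Neighbor Queries.** Let $U\subseteq V$. A *query* at $v\in U$ draws fresh independent $\mathrm{Exp}(1)$ priorities for all nodes. It returns the node of $\mathcal N[v]\cap U$ with the smallest priority, together with that priority. The node is a uniform neighbor sample, as in Hamilton et al. (2017). The priority is exponential with rate $d_v=|\mathcal N[v]\cap U|$, so it estimates the induced degree, as in Cohen (1997).

A *$Q$-query procedure* starts from a list of nodes of $U$. It makes $Q$ adaptive queries, each at a starting node or an earlier answer. Its *transcript* consists of the starting list, its private randomness and the answers. When degrees are bounded, enough queries reveal the whole receptive field of any fixed-depth GNN with high probability.

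**Graph Convolutional Networks (GCNs).** On the graph induced by $U$, a GCN (Kipf & Welling, 2017) computes $h^{(0)}_u=x_u$ and

$$h_u^{(i)}=\mathrm{ReLU}\Big(W_i\sum_{v\in\mathcal N[u]\cap U}\frac{h_v^{(i-1)}}{\sqrt{d_ud_v}}\Big),\qquad f_u=\langle w,h_u^{(l)}\rangle .$$

Its graph output $f$ is the mean of $f_u$ over $U$. We normalize $|x_v|$, $\|W_i\|_2$ and $|w|$ to be at most 1, which only rescales the margin.

**Overlays.** Fix $N$. A *short walk* is a simple random walk that stops before each step with probability $1/N$. Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be a path. Its *overlay at level* $\lambda\ge0$ is the set of nodes on:

1. the path $\sigma$;
2. one short walk from $\sigma_1$ and one from $\sigma_n$;
3. a *cloud* of $\mathrm{Poisson}(\lambda\deg(x)/N)$ short walks from each node $x$.

All these walks are independent. The cloud makes $\lambda\deg x$ visits to $x$ in expectation.

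## 3 LONG WALKS LOOK LIKE OVERLAYS OF SHORT WALKS

Our main structural result is the following. The proof is in Appendix A.1.

**Theorem 3.1.** *For all $n,Q,\Delta$ and $\varepsilon>0$ there is $N_0$ with the following property. Let $G$ be any host of degree ratio at most $\Delta$, let $N\ge N_0$, and let $M\ge N_0N$. There are distributions $(\Lambda_v)_{v\in V}$ on $[0,\infty)$ such that, for every $Q$-query procedure started from $\sigma$, the transcripts in these two experiments are within $\varepsilon$ in total variation:*

- *(a) $\sigma$ is a uniformly placed window of $n$ consecutive positions of a length-$M$ walk, and $U=U_M$.*
- *(b) $\sigma$ is a length-$n$ walk, $\lambda$ is drawn from $\Lambda_{\sigma_1}$, and $U$ is the overlay of $\sigma$ at level $\lambda$.*

The test length enters experiment (b) only through the law of $\lambda$. The intuition is that a walk returning after a long absence has forgotten where it left the neighborhood, even if it is far from mixed in the host. Reversibility forces this around most nodes.

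When $d$ is large, a single query can involve an unbounded number of nodes, and which nodes matter depends on the walk. The proof therefore works relative to the local probability of visiting a node.

**Proposition 3.2.** *The dependence on $\Delta$ cannot be removed. For $n=2$, $Q=1$, every $N$ and every sufficiently large $M$, there are a host and a procedure for which experiments (a) and (b) are at distance at least $1/2$, whatever the distributions $\Lambda_v$.*

## 4 A THEORY FOR SIZE GENERALIZATION AT ALL LARGE LENGTHS

**Size Generalization Assumptions.** The learner receives $m$ independent labelled length-$n$ walks $\sigma^1,\dots,\sigma^m$. It may inspect the host around them and run unlabelled short walks there. It does not know $M$.

A *$Q$-query loss* $\ell$ is a $Q$-query procedure that starts from one node and outputs a number in $[0,1]$. An example is the classification error of a network evaluated by neighbor sampling. The test risk $L_M(\ell)$ is the expected output for $U=U_M$, starting from $u_t$ with $t$ uniform in $\{1,\dots,M\}$.

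Let $r_\ell(\sigma,\lambda)$ be the expected output on the level-$\lambda$ overlay of $\sigma$, starting from a uniform position of $\sigma$. The *overlay risk* and its empirical version are

$$R_{n,N}(\ell)=\mathbb E_\sigma\sup_{\lambda\ge0}r_\ell(\sigma,\lambda),\qquad \widehat R(\ell)=\frac1m\sum_{i=1}^m\sup_{\lambda\ge0}r_\ell(\sigma^i,\lambda).$$

**Computing the Overlay Risk.** Only the set $K$ of nodes within distance $Q$ of $\sigma$ matters. By reversibility, the number of cloud walks that first meet $K$ at $x$ is Poisson with mean

$$\lambda\deg(x)\,\mathbb P_x(\text{a short walk does not return to }K).\tag{1}$$

Hence short walks launched from $K$ suffice to simulate the overlay. Levels above $N\ln(|K|/\varepsilon)$ cover $K$ with probability at least $1-\varepsilon$. Changing $\lambda$ by $\varepsilon/\operatorname{vol}(K)$ changes $r_\ell$ by at most $\varepsilon$. The cost therefore depends on the degrees, but not on $M$ or $|V|$.

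### 4.1 SIZE GENERALIZATION ERROR

**Theorem 4.1.** *For all $n,Q,\Delta$ and $\varepsilon>0$ there is $N_0$ such that the following holds for every host of degree ratio at most $\Delta$, every $N\ge N_0$ and every finite class $\mathcal F$ of $Q$-query losses. With probability at least $1-\delta$, simultaneously for all $\ell\in\mathcal F$ and all $M\ge N_0N$,*

$$L_M(\ell)\le R_{n,N}(\ell)+\varepsilon\le\mathcal B(\ell):=\widehat R(\ell)+\sqrt{\frac{\ln(|\mathcal F|/\delta)}{2m}}+\varepsilon .\tag{2}$$

*Proof.* A uniform position of a uniform window is within $n/M$ of a uniform time in total variation. Apply Theorem 3.1 with $\varepsilon/2$, taking $N_0\ge2n/\varepsilon$, and bound the average over $\lambda$ by the supremum. This gives the first inequality, which is deterministic. The second is Hoeffding's inequality with a union bound. $\square$

For weights of fixed precision, $\ln|\mathcal F|$ is proportional to the number of parameters. Thus the statistical term is an ordinary in-distribution term.

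We next treat exact GCNs run on the whole test graph, with labels in $\{\pm1\}$. Appendix A.3 defines a sampled score $\hat f_u$ that uses $q\ge2$ samples per aggregation. It also defines a chain $v_1,v_2,\dots$ on $U$ that preserves the uniform distribution and uses three queries per step. For $0<\gamma\le1$ and starting node $v_1$, put

$$\ell_{f,b}=\mathbf 1\Big\{y_{v_1}\cdot\frac1b\sum_{j=1}^b\hat f_{v_j}\le\gamma\Big\}.$$

Its number of queries depends only on $b,q,l$. Taking $b>1$ lets the loss benefit from pooling noisy scores.

**Corollary 4.1.1.** *On the event of Theorem 4.1, the following hold for all $M\ge N_0N$. If $\ell_{f,1}\in\mathcal F$, then*

$$\frac1M\,\mathbb E\,\#\{u\in U_M:y_uf_u\le0\}\le\mathcal B(\ell_{f,1})+\frac{2(l+2)^2}{q\gamma^2}.$$

*Let $\bar y$ be the majority label of $G_M$, and let $\rho$ be the fraction of its nodes with the other label. If $\ell_{f,b}\in\mathcal F$ and $q\ge32(l+2)^2/\gamma^2$, then for every $\kappa>0$,*

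$$\mathbb P\big(\bar yf(G_M)\le0\big)\le\mathbb P\big(\rho>\gamma^2/64\big)+\mathbb P\big(|U_M|<\kappa M\big)+\frac{64\,\mathcal B(\ell_{f,b})}{\kappa\gamma^2}.$$

The second bound addresses the task of IOG. Its first term is at most the probability of crossing a label boundary, which is the quantity studied there.

### 4.2 THE OVERLAY RISK IS THE EXACT WORST CASE

One might suspect that the supremum over $\lambda$ is wasteful. We show that every level has to be considered.

In this subsection features and labels take finitely many values. A loss is *anonymous* if it uses only the returned priorities and the features, labels, adjacencies and coincidences of the nodes it has found. Hosts *converge locally* if, for every radius, the isomorphism type of the ball around a $\pi$-random node converges in law, including its features and labels (Benjamini & Schramm, 2001).

**Theorem 4.2.** *Let $G_j$ be locally convergent hosts of bounded degree, and let $\ell$ be an anonymous $Q$-query loss. Then*

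$$\lim_{n\to\infty}\lim_{N\to\infty}\lim_{j\to\infty}R_{n,N}(\ell;G_j)=\sup\ \limsup_{j\to\infty}L_{M_j}(\ell;G'_j).\tag{3}$$

*The supremum is over all $M_j\to\infty$ and all bounded-degree host sequences $G'_j$ with the same local limit.*

A method that sees the isomorphism types of a fixed number of random balls of fixed radius cannot asymptotically distinguish $G_j$ from $G'_j$. It therefore cannot certify a smaller risk than (3) at all large sizes.

## 5 DISCUSSION

On hosts of bounded degree ratio, the shift caused by lengthening a random walk is, for neighbor sampling, a mixture over one parameter. A learner can simulate this family locally and minimize its worst loss.

Several limitations remain. The constant $N_0$ from our proof is very large, and we report no experiments. Exactness is proved only in the bounded-degree limit, and the extremal hosts may be disconnected. The graph-level bound is useful only when the test subgraph is nearly single-label and has linearly many distinct nodes. It would also be interesting to find conditions that cover heavy-tailed degrees while excluding the example behind Proposition 3.2.

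# A MATHEMATICAL PROOFS

## A.1 PROOF OF THEOREM 3.1

Assume $N\ge4$ and $M\ge\max(4N,2n)$. Put $\theta=1-1/N$ and $\omega=1-1/M$, so that $\omega^{-M}\le4$ and $\theta/\omega\le1-1/(2N)$. Constants $C$ depend only on $n,Q,\Delta$. Constants $C_L$ may also depend on $L$.

### A.1.1 REGULARITY OF THE GREEN KERNEL

We use spectral embeddings, in the spirit of Lyons & Oveis Gharan (2018). Let $P$ be the transition matrix, with eigenvalues $\mu_i$ and eigenvectors $\psi_i$ orthonormal in $\ell^2(\deg)$. Write

$$p_t(x,y)=P^t(x,y)/\deg y=\sum_i\mu_i^t\psi_i(x)\psi_i(y).$$

We have $p_1\le d^{-2}$, and hence $p_t\le d^{-2}$ for all $t\ge1$. Define

$$k(x,y)=d^2\sum_{t\ge1}\omega^tp_t(x,y)=\omega d^2p_1(x,y)+\langle\Phi_x,\Phi_y\rangle,\qquad\Phi_x=\Big(\frac{d\,\omega\mu_i\psi_i(x)}{\sqrt{1-\omega\mu_i}}\Big)_i .\tag{4}$$

Put $D_x=1+|\Phi_x|^2$ and $m_x=\max_yk(x,y)$. Then $k(x,y)\le\sqrt{D_xD_y}$ and $D_y\le2D_x+2|\Phi_y-\Phi_x|^2$.

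A second embedding describes the late returns. Let $\zeta\ge1$ satisfy $\mathbb P(\zeta>t)=\theta^t$, and let $\zeta'=2\lceil\zeta/2\rceil$. Set

$$c_i=(1+\mu_i)\,\mathbb E\mu_i^{\zeta'}\ge0,\qquad\varphi_x=\Big(d\,\psi_i(x)\Big(c_i\sum_{0\le j\le M/2}\mu_i^{2j}\Big)^{1/2}\Big)_i .$$

The quantity under the square root is at most $\mu_i^2\min\{(1-\mu_i)^{-1},M+2\}\le C\mu_i^2/(1-\omega\mu_i)$. Therefore

$$|\varphi_x|\le C|\Phi_x|,\qquad|\varphi_x-\varphi_y|\le C|\Phi_x-\Phi_y|.\tag{5}$$

**Lemma A.1.** *Let $o\sim\pi$, and let $x$ be reached from $o$ by $j\le n+Q$ walk steps. Then:*

1. $\mathbb E|\Phi_x-\Phi_o|^2\le2j^2$.
2. $\mathbb P(m_x>LD_o)\to0$ *as $L\to\infty$, uniformly in $G,M,N$.*
3. *For each $\delta>0$, $\mathbb P(|\varphi_x-\varphi_o|>\delta\sqrt{D_o})\to0$ as $N\to\infty$, uniformly in $G,M$.*

*Proof.* **Part 1.** Since $\omega(1-\mu)\le1-\omega\mu$, the expectation for one step is

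$$\frac{2d^2}{\operatorname{vol}V}\sum_i\frac{\omega^2\mu_i^2(1-\mu_i)}{1-\omega\mu_i}\le\frac{2d^2}{\operatorname{vol}V}\sum_v\deg(v)\,p_2(v,v)\le2 .$$

The triangle inequality in $L^2$ gives the bound for $j$ steps.

**Part 2.** By part 1 it suffices to show that $m_a/D_a$ is uniformly tight for $a\sim\pi$. Fix $L>2$. Call $a$ *typical* if the set $S$ of its neighbors $a'$ with $D_{a'}\le LD_a$ contains at least half of its neighbors. By part 1, atypical nodes have mass at most $8/(L-2)$.

Fix any node $z$ and put $w=k(z,\cdot)$. For typical $a$, stopping the walk from $z$ at its first arrival in $S$ gives

$$\sum_{a'\in S}\deg(a')\,w(a')\le d^2+\operatorname{vol}(S)\,LD_a .$$

Since $\operatorname{vol}S\ge d^2/2$, the unweighted mean of $w$ on $S$ is at most $3\Delta LD_a$. So at least $d/4$ neighbors of $a$ have $w\le6\Delta LD_a$.

We also have $w-Pw\le d^2p_1(z,\cdot)$. Summing this with degree weights over $\{w>h\}$ gives

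$$\sum_{a\sim a':\ w(a)>h\ge w(a')}\big(w(a)-w(a')\big)\le d^2 .$$

Take $h=12\Delta L2^i$. Each typical $a$ with $2^i\le D_a<2^{i+1}$ and $w(a)\ge24\Delta LD_a$ contributes at least $3\Delta L2^id$ to the left side. Summing the resulting counts over $i\ge0$, at most $2d/(3\Delta L)$ typical nodes satisfy $k(z,a)\ge24\Delta LD_a$.

Now suppose $m_a>96\Delta LD_a$. At a node maximizing $k(\cdot,a)$, the average of this function over the neighbors is at least $m_a-1\ge m_a/2$. Hence at least $d/3$ nodes $z$ have $k(z,a)\ge m_a/4$. Counting pairs $(z,a)$ shows that at most $2|V|/(\Delta L)$ typical nodes have $m_a>96\Delta LD_a$. Their mass is at most $2/L$.

**Part 3.** Put $e_v=d^2\,\mathbb Ep_{\zeta'}(v,v)\le1$. The spectral formulas give

$$0\le\langle\varphi_v,\varphi_v-(P\varphi)_v\rangle\le e_v,\qquad|\varphi_v|^2\ge d^2\sum_{0\le j\le M/2}\mathbb Ep_{\zeta'+2j}(v,v).$$

The probabilities $\mathbb P(\zeta'=r)$ decrease over even $r\ge2$. So in the last sum, every even time $r>2\sqrt N$ has weight at least $\sqrt N\,\mathbb P(\zeta'=r)$. Also $\mathbb P(\zeta'\le2\sqrt N)\le2/\sqrt N$. Thus $e_v\le(2+|\varphi_v|^2)/\sqrt N$, and

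$$e_v\le\sqrt{e_v}\le N^{-1/4}(2+|\varphi_v|).$$

Let $\Pi u=u\min(1,r/|u|)$ be the projection onto the ball of radius $r$. Like every projection onto a closed convex set, it satisfies $|\Pi u-\Pi u'|^2\le\langle\Pi u-\Pi u',u-u'\rangle$. For a stationary step $(v,v')$, reversibility now gives

$$\mathbb E|\Pi\varphi_v-\Pi\varphi_{v'}|^2\le2\,\mathbb E\langle\Pi\varphi_v,\varphi_v-(P\varphi)_v\rangle\le2(2+r)N^{-1/4}.\tag{6}$$

By part 1 and (5), $|\varphi_x-\varphi_o|\le L$ outside an event of probability $C/L^2$. On this good event the desired inequality is automatic when $D_o\ge L^2/\delta^2$. Otherwise both vectors lie in a ball of radius $r=r(L,\delta)$, on which $\Pi$ is the identity, and we apply (6) along the $j$ steps. Let $N\to\infty$ and then $L\to\infty$. $\square$

### A.1.2 THE OVERLAY AS A TIMED CHAIN

A *timed chain* is a Markov chain on $V$ whose transitions take random nonnegative integer times. The joint law of the next node and the elapsed time depends only on the current node. Its *kernel* $\Gamma(x,y)$ is the measure on times giving the expected number of arrivals at $y$, starting from $x$. The initial position is not an arrival. For the walk,

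$$\Gamma(x,y)=\deg(y)\sum_{t\ge1}p_t(x,y)\,\delta_t .$$

For a signed measure $\nu$ on times, let $|\nu|$ be its total variation on $[0,M]$, and put

$$\|\nu\|=\frac1M\sum_{t=0}^{M-1}\big|\nu[0,t]\big|.$$

Then $\|\nu\|\le|\nu|$ and $\|\nu*\nu'\|\le\|\nu\|\,|\nu'|$.

Fix $o=\sigma_1$. The sequence $a_j=\sum_ic_i\mu_i^{2j}\psi_i(o)^2$ is positive, bounded and log-convex. Its sum diverges because of the eigenvalue 1. Kaluza's theorem (1928) states that a positive log-convex sequence satisfies

$$\frac{a_0}{\sum_{j\ge0}a_jz^j}=1-\sum_{j\ge1}b_jz^j\qquad\text{with all }b_j\ge0 .$$

Letting $z\uparrow1$ gives $\sum b_j=1$. Let the process $\xi(\lambda)$ start at 0, hold for exponential periods of mean $a_0$, and jump by $2j$ with probability $b_j$. Its expected occupation of the state $2j$ is $a_j$. This way of turning renewals into a random Poisson intensity follows Kingman (1964).

Define a second timed chain as follows. Run a short walk at time 0. Then let cloud walks appear as a Poisson process in the level, independently of $\xi$, and run a walk of level $\lambda$ instantaneously at time $\xi(\lambda)$. Memorylessness and the independent increments of $\xi$ make this a timed chain. Its kernel is

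$$\widetilde\Gamma(x,y)=\deg(y)\Big[\sum_{t\ge1}\theta^tp_t(x,y)\,\delta_0+\sum_{j\ge0}a_j\delta_{2j}\Big].\tag{7}$$

Both experiments now have the same form. Draw $T$ uniformly from $\{0,\dots,M-n\}$. Let $U$ consist of $\sigma$ and the nodes reached by two independent copies of the chain, one run from $\sigma_1$ for time $T$ and one from $\sigma_n$ for time $M-n-T$.

For the walk, this is experiment (a), by reversibility. For the second chain, it is experiment (b): the level is the sum of the two levels reached, and its law defines $\Lambda_o$.

Put $g=D_o/d$. For a set $B$ with first arrival time $\tau_B$, let

$$\alpha(z,B)=\frac1M\sum_{t<M}\mathbb P_z(\tau_B>t).$$

**Lemma A.2.**

1. *If $\min(m_x,m_y)\le LD_o$, then $|\Gamma(x,y)|$ and $|\widetilde\Gamma(x,y)|$ are at most $C_Lg$.*
2. *If also $|\varphi_x-\varphi_o|,|\varphi_y-\varphi_o|\le\delta\sqrt{D_o}$ with $\delta\le1$, then*
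$$\|\Gamma(x,y)-\widetilde\Gamma(x,y)\|\le C_L\,g\,(\delta+1/N+N/M).$$
3. *Let $r\ge1$, $B\ne\emptyset$ and $z\notin B$. If $|\Phi_v-\Phi_o|\le r$ on $B\cup\{z\}$, then in both chains*
$$\alpha(z,B)\le C\Big(\frac1{g|B|}+\frac{r^2}{\sqrt{D_o}}\Big).$$

*Proof.* Let $k_\theta$ be (4) with $\theta$ in place of $\omega$. The $\omega$-discounted kernel of the second chain, normalized like $k$, is $\tilde k=k_\theta+c$, where

$$c=d^2\,\mathbb E\sum_{j\ge0}\omega^{2j}(p_{\zeta'+2j}+p_{\zeta'+2j+1})(o,o)\le\mathbb E[\omega^{-\zeta'-1}]\,k(o,o)\le CD_o .$$

Since $\mathbb P(\zeta'\le t)\ge1-\theta^{t-1}$, we also have $\tilde k(o,o)\ge\theta\,k(o,o)$.

**Part 1.** Use $|\Gamma|\le4\Delta k/d$, $|\widetilde\Gamma|\le4\Delta\tilde k/d$ and $k_\theta\le k$.

**Part 2.** Suppressing $(x,y)$, write

$$\Gamma/\deg y=\sum_{t\ge1}\theta^tp_t\delta_t+\mathbb E\sum_{t\ge\zeta}p_t\delta_t .$$

We make four changes and bound their cost in $\|\cdot\|$.

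- Moving the first sum to time 0 costs at most $M^{-1}\sum_tt\theta^tp_t\le CNk/(Md^2)$.
- Replacing $\zeta$ by $\zeta'$ costs at most $\mathbb Ep_\zeta\le Ck/(Nd^2)$.
- Moving the atoms at $\zeta'+2j$ and $\zeta'+2j+1$ to $2j$ costs at most $\mathbb E[(\zeta'+1)\omega^{-M-\zeta'}]\,k/(Md^2)\le CNk/(Md^2)$. Here we use that only atoms at times up to $M+\zeta'$ matter.
- The second sum is now $\sum_j\delta_{2j}\sum_ic_i\mu_i^{2j}\psi_i(x)\psi_i(y)$. By Cauchy–Schwarz, replacing $x$ and $y$ by $o$ in it costs at most $d^{-2}(|\varphi_x-\varphi_o||\varphi_y|+|\varphi_o||\varphi_y-\varphi_o|)\le C\delta D_o/d^2$.

The result is $\widetilde\Gamma/\deg y$. Multiply the costs by $\deg y\le\Delta d$.

**Part 3.** We may assume $D_o\ge2$. Let $k_0$ be $k(o,o)$ or $\tilde k(o,o)$, according to the chain, so that $k_0\ge D_o/4$. The spectral multipliers in the embedding of $k_\theta$ are at most those of $\Phi$ in absolute value. Hence on $B\cup\{z\}$ either kernel differs from $k_0$ by at most $1+2r\sqrt{D_o}+r^2\le\eta k_0$, where $\eta=16r^2/\sqrt{D_o}$.

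Put $v=k_0\operatorname{vol}(B)/d^2\ge g|B|/4$. Splitting the discounted number of arrivals in $B$ at the first one gives

$$v(1-\eta)\le\mathbb E_z[\omega^{\tau_B}]\,\big(1+v(1+\eta)\big).$$

Thus $1-\mathbb E_z\omega^{\tau_B}\le1/v+2\eta$. The left side equals $M^{-1}\sum_{t\ge0}\omega^t\mathbb P_z(\tau_B>t)$, which is at least $\alpha(z,B)/4$. $\square$

### A.1.3 VISITING ONE SET WHILE AVOIDING ANOTHER

For any timed chain, construct $U$ from $\sigma$ and $T$ as above. For disjoint sets $A,B$ outside $\sigma$, put

$$F(A,B)=\mathbb P(A\subseteq U,\ B\cap U=\emptyset\mid\sigma).$$

**Lemma A.3.** *Let $g>0$ and $c\ge1$. The constant $C'$ below depends only on $c$ and $|A|$.*

1. *If $|\Gamma(x,y)|\le cg$ for distinct $x,y\in\sigma\cup A$, then*
$$F(A,B)\le C'\min(1,g)^{|A|}\max_{z\in\sigma\cup A}\alpha(z,B).$$
2. *Let $S=\sigma\cup A\cup B$ have at most $c/g$ nodes. Suppose two timed chains satisfy $|\Gamma|,|\widetilde\Gamma|\le cg$ and $\|\Gamma-\widetilde\Gamma\|\le\eta g$ on $S\times S$. Then*
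$$|F(A,B)-\widetilde F(A,B)|\le C'\eta\,g^{|A|}.$$

*Proof.* Let $H_K(x,y)$ be the law of the first arrival time in $K$, restricted to the event that this arrival is at $y$. Then $|H_K(x,y)|\le\min(1,|\Gamma(x,y)|)$.

Let $f_{z,A,B}(t)$ be the probability that the chain from $z$ has visited all of $A$ and none of $B$ by time $t$. Sum over the orders $x_1,\dots,x_j$ in which $A$ is discovered. With $x_0=z$ and $K_i=B\cup\{x_i,\dots,x_j\}$,

$$f_{z,A,B}(t)=\sum\Big(H_{K_1}(x_0,x_1)*\cdots*H_{K_j}(x_{j-1},x_j)*\Big[\delta_0-\sum_{y\in B}H_B(x_j,y)\Big]\Big)[0,t].\tag{8}$$

Splitting according to the part $A'$ of $A$ visited from $\sigma_1$ gives

$$F(A,B)=\sum_{A'\subseteq A}\mathbb E\Big[f_{\sigma_1,A',B\cup(A\setminus A')}(T)\;f_{\sigma_n,A\setminus A',B}(M-n-T)\Big].\tag{9}$$

The last factor in (8) has $\|\cdot\|$ equal to $\alpha(x_j,B)$ and $|\cdot|$ at most 2. The time $T$ is uniform on at least $M/2$ values. Part 1 follows.

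For part 2, multiply matrices using convolution, and write $H=H_K$. Splitting at the first arrival in $K$, or at the previous one, gives

$$\Gamma\mathbf 1_K=H+H\Gamma\mathbf 1_K=H+\Gamma\mathbf 1_KH .$$

These identities for the two chains imply

$$H-\widetilde H=(I-H)(\Gamma-\widetilde\Gamma)\mathbf 1_K(I-\widetilde H).$$

The rows of $I-H$ have total mass at most 2. For $K\subseteq S$, the columns of $\mathbf 1_K(I-\widetilde H)$ have total mass at most $1+c^2$. Hence $\|H(x,y)-\widetilde H(x,y)\|\le2(1+c^2)\eta g$ on $S\times S$. Summing over $y\in B$, the last factors in (8) differ by at most $2c(1+c^2)\eta$. Now replace the factors in (8) and (9) one at a time. $\square$

### A.1.4 ADAPTIVE QUERIES

Let $x_i$ be the $i$-th answer. Let $s_i$ be the number of nodes in the queried closed host neighborhood whose priority is smaller than that of $x_i$. Call $x$ *$L$-tame* if $|\Phi_x-\Phi_o|\le L$ and $m_x\le LD_o$. Let $E_i(L)$ be the event that the window nodes and $x_1,\dots,x_i$ are $L$-tame and that $gs_j\le L$ for all $j\le i$.

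Steps 1 to 3 apply to both experiments.

**Step 1: a dominating law.** Define a reference law $\mathbb Q$ on lists $(\sigma,x_1,\dots,x_Q)$. Draw $\sigma$ as a stationary walk. To extend the list, pick a uniform earlier entry and, with equal probability, repeat it or take one walk step from it. Under $\mathbb Q$, each entry is obtained from $o$ by a mixture of walks of at most $n+Q$ steps, so Lemma A.1 applies to it.

We claim that for every set $\mathcal E$ of lists,

$$\mathbb P\big(E_{i-1}(L),\ gs_i\le L,\ (\sigma,x_1,\dots,x_i)\in\mathcal E\big)\le C_L\,\mathbb Q(\mathcal E).\tag{10}$$

Fix a list, and let $A$ be its set of nodes outside $\sigma$. Two independent events are necessary for this list to occur.

- We need $A\subseteq U$. At most one node of the list is not tame, so Lemmas A.2(1) and A.3(1) bound this probability by $C_L\min(1,g)^{|A|}$.
- Each new node $x_j$ must be among the first $L/g+1$ nodes around some earlier entry, in the $j$-th priorities. These events are independent over $j$. Each has probability at most $(L/g+1)\sum_{v\text{ earlier}}P(v,x_j)$.

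Since $\min(1,g)(L/g+1)\le L+1$, inequality (10) follows.

**Step 2: queries skip few nodes.** We claim that for $L'\ge L^8$ and $L\ge1$,

$$\mathbb P\big(E_{i-1}(L),\ gs_i>L'\big)\le C_L(L')^{-1/4}.\tag{11}$$

On this event, $U$ avoids the set $B$ of the first $b=\lfloor L'/g\rfloor+1$ nodes around some earlier entry $v$, in the $i$-th priorities. Necessarily $b\le\Delta d$, so $D_o\ge L'/\Delta$.

Let $B'$ consist of the nodes $x\in B$ with $|\Phi_x-\Phi_o|\le r$, where $r=(L')^{1/8}$. Repeat Step 1 for the first $i-1$ answers, keeping the factor $\max_z\alpha(z,B')$ from Lemma A.3(1), and sum over $v$.

If $|B'|\ge b/2$, Lemma A.2(3) bounds that factor by $C(L')^{-1/4}$. For fixed $v$, the set $B$ is a uniform $b$-subset of $\mathcal N[v]$. So Markov's inequality and Lemma A.1(1) show that $|B'|<b/2$ has probability at most $C/r^2$ under the reference law. This proves (11).

**Step 3: tameness.** By Lemma A.1, $\mathbb P(E_0(L))\to1$ uniformly as $L\to\infty$. Suppose the same holds for $E_{i-1}$. Choose $L$ large, and then choose $L'$ to make (11) small. Finally apply (10) at $L'$ to the event that $x_i$ is not $L''$-tame, with $L''$ much larger than $L'$.

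By induction there is $L=L(n,Q,\Delta,\varepsilon)$ such that $\mathbb P(E_Q(L))\ge1-\varepsilon/10$. Fix this $L$.

**Step 4: comparison.** Call a node *good* if it is $L$-tame and $|\varphi_x-\varphi_o|\le\delta\sqrt{D_o}$. Modify the procedure so that it treats all other nodes as absent from $U$. It aborts if a window node is not good or if some $gs_i$ exceeds $L$.

The modification changes nothing when $E_Q(L)$ holds and all nodes of the transcript are good. By (10) and Lemma A.1(3), this has probability at least $1-\varepsilon/5$ in both experiments, once $N$ is large in terms of $\delta$ and $L$.

Condition on $\sigma$, all priorities and the private randomness. These have the same law in both experiments, and the modified procedure becomes a decision tree.

If $g>L$, no node may be skipped, so there is at most one non-aborting leaf. This case contributes at most the sum of the two abort probabilities, $2\varepsilon/5$, to the distance.

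If $g\le L$, each non-aborting leaf is an event $\{A\subseteq U,\ B\cap U=\emptyset\}$ on good nodes, with $|A|\le Q$ and $|\sigma\cup A\cup B|\le C_L/g$. By Lemmas A.2 and A.3(2), its two probabilities differ by at most

$$C_L(\delta+1/N+N/M)\,g^{|A|}.$$

Each query has at most $L/g+1$ outcomes that are new nodes. It has at most one outcome that is an already known node, namely the first such node in the priority order. Therefore $\sum_{\text{leaves}}g^{|A|}\le(1+L+g)^Q\le C_L$.

Altogether, the original transcripts are within

$$4\varepsilon/5+C_L(\delta+1/N+N/M).$$

Choose $\delta$ small and then $N_0$ large. $\square$

## A.2 PROOF OF PROPOSITION 3.2

Start with the hypercube $\{0,1\}^h$, whose nodes we call corners. Replace each edge by $J$ parallel paths of length two. Then join two corners directly whenever their Hamming distance is at least $R=100N$.

Take $M$ large, then $h$ large, then $J$ large. With high probability, neither the long walk nor the two short walks attached to $\sigma$ use a direct edge. The window then contains one corner $v$, and the procedure queries it. Call a corner *near* if its distance from $v$ lies in $[R,M]$, and *remote* if the distance exceeds $M$.

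In experiment (a), the walk changes corner with probability $1/2$ every two steps, and with high probability all changes use different coordinates. It therefore visits at least $M/5-2R$ near corners with high probability, and no remote ones. The number of visited midpoints adjacent to $v$ is tight. So the answer is a near corner with probability at least $0.9$.

In experiment (b), the two attached walks reach no near corner with probability at least $0.9$. Put $a=\min(1,\lambda\deg v)$. Each corner lies in the cloud with probability at most $a$. Each corner starts a cloud walk with probability at least $a/(2N)$, independently of the others.

Let $n_1$ and $n_2$ count the near and remote corners, so that $n_2/n_1\to\infty$ as $h\to\infty$. If $n_1a\le0.01$, the cloud contains a near corner with probability at most $0.01$. Otherwise choose $t$ with $n_1a(1-e^{-t})=0.01$. A near cloud corner has priority below $t$ with probability at most $0.01$. A remote one has such a priority with probability at least $1-\exp(-n_2/(200Nn_1))$.

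Thus, for every $\lambda$, the answer is near with probability at most $0.2$. $\square$

## A.3 PROOF OF COROLLARY 4.1.1

**The sampled score.** Put $z_u^{(i)}=h_u^{(i)}/\sqrt{d_u}$, a rescaling suggested by Lemma A.1.1 of IOG. By homogeneity, $z^{(i)}_u$ is $\mathrm{ReLU}(W_i\,\cdot)$ applied to the mean of $z^{(i-1)}$ over $\mathcal N[u]\cap U$.

Let $\bar E_u$ be the mean priority returned by $q$ queries at $u$. Using fresh queries in every call, define

$$\hat z^{(0)}_u=x_u\sqrt{\bar E_u},\qquad\hat z_u^{(i)}=\mathrm{ReLU}\Big(\frac{W_i}q\sum_{j=1}^q\hat z^{(i-1)}_{a_j}\Big),\qquad\hat f_u=\frac{\langle w,\hat z^{(l)}_u\rangle}{\sqrt{\bar E_u}},$$

where $a_1,\dots,a_q$ are answers to queries at $u$.

Use the norm $\|z\|_*^2=|U|^{-1}\sum_ud_u\mathbb E|z_u|^2$. By Jensen's inequality, neighborhood averaging contracts this norm. Hence $\|z^{(i)}\|_*\le1$ and $|U|^{-1}\sum_uf_u^2\le1$.

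The variable $Y=d_u\bar E_u$ is a mean of $q$ standard exponentials. So $\mathbb E(Y^{1/2}-1)^2\le1/q$, $\mathbb EY^{-1}\le2$ and $\mathbb E(Y^{-1/2}-1)^2\le2/q$. The input error in $\|\cdot\|_*$ is thus at most $q^{-1/2}$. By Minkowski's inequality, each layer adds at most the sampling error $q^{-1/2}\|z^{(i-1)}\|_*$. Including the final independent rescaling,

$$\frac1{|U|}\sum_u\mathbb E(\hat f_u-f_u)^2\le\frac{2(l+2)^2}q .\tag{12}$$

**The node bound.** Sum the inequality

$$\mathbf 1\{y_uf_u\le0\}\le\mathbf 1\{y_u\hat f_u\le\gamma\}+(\hat f_u-f_u)^2/\gamma^2$$

over $U_M$. Every node of $U_M$ occurs at least once in the walk, so (12) gives the first claim.

**The graph bound.** We use the acceptance rule of Barker (1965). From $u$, obtain a proposal $v$ by one query. Query $u$ and $v$ once more, and move if the priority returned at $u$ is smaller. The probability of moving to a given neighbor $v$ is $1/(d_u+d_v)$, which is symmetric. So this chain preserves the uniform distribution.

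Fix $U=U_M$ and start the chain uniformly in $U$. Put $Z=y_{v_1}b^{-1}\sum_j\hat f_{v_j}$ and $\beta=\mathbb P(Z\le\gamma\mid U)$. By (12) and Cauchy–Schwarz,

$$\gamma-3\sqrt\beta\le\mathbb E[Z\mid U]\le\bar yf(G_M)+2\sqrt\rho+\gamma/4 .$$

Hence $\bar yf(G_M)>0$ whenever $\beta$ and $\rho$ are at most $\gamma^2/64$. Finally $\mathbb E[\beta\,|U_M|]\le M\,L_M(\ell_{f,b})$. Markov's inequality on the event $|U_M|\ge\kappa M$ completes the proof. $\square$

## A.4 PROOF OF THEOREM 4.2

Let $(\mathsf G,o)$ be the local limit. Suppose first that $\mathsf G$ is transient. The random interlacement at level $\lambda$ (Teixeira, 2009) is a random node set with the following trace on every finite set $K$: from each $x\in K$, run a Poisson number of infinite walks, with mean $\lambda\deg(x)\mathbb P_x(\text{no return to }K)$.

Let $\Psi(\lambda)$ be the expected loss at $o$ when $U$ is the union of this set and two independent infinite walks from $o$. If $\mathsf G$ is recurrent or $\lambda=\infty$, take $U$ to be all nodes. Then $\Psi\in C[0,\infty]$.

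Let $\mathcal I$ be the $\sigma$-field of events that do not depend on the root. We show that both sides of (3) equal

$$W=\mathbb E\sup_\lambda\mathbb E[\Psi(\lambda)\mid\mathcal I].$$

### A.4.1 THE LIMIT OF THE OVERLAY RISK

For fixed $n$ and $N$, the function $r_\ell(\sigma,\cdot)$ is uniformly approximated by functions of a bounded ball. For bounded $\lambda$, this follows from (1) by truncating the short walks. Large levels cover the relevant set $K$. So the limit in $j$ exists and depends only on the law of $(\mathsf G,o)$.

Next let $N\to\infty$. In the transient case, (1) shows that the cloud on $K$ converges to the interlacement, uniformly over bounded levels. Large levels cover $K$ uniformly in $N$, because stopping a walk can only increase its probability of not returning. In the recurrent case, the two attached walks cover $K$ with probability tending to 1.

Extend $\sigma$ to a two-sided infinite walk. Let $F_i\in C[0,\infty]$ be the expected loss at $\sigma_i$ given $\mathsf G$ and this walk, as a function of the interlacement level. We have shown that

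$$\lim_N\lim_jR_{n,N}=\mathbb E\sup_\lambda\mathbb E\Big[\frac1n\sum_{i=1}^nF_i(\lambda)\,\Big|\,\mathsf G,\sigma_1,\dots,\sigma_n\Big].$$

The sequence $(F_i)$ is stationary. The mean ergodic theorem for integrable variables in a separable Banach space (Krengel, 1985) says that its averages converge in $L^1$ to the conditional expectation given the shift-invariant events.

Up to null sets, these events are those of $\mathcal I$ (see also Aldous & Lyons, 2007). Indeed, by approximation and shifting, an invariant event is determined by the rooted graph and the future, and also by the rooted graph and the past. Past and future are conditionally independent, so it is determined by $(\mathsf G,o)$. Shift invariance then removes the dependence on $o$.

The limit of the averages is therefore $\mathbb E[\Psi\mid\mathcal I]$, and the left side of (3) equals $W$. Applying the first inequality of (2) to $G'_j$ shows that the right side is at most $W$.

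### A.4.2 HOSTS THAT ATTAIN THE BOUND

**Construction.** Fix $\varepsilon>0$. By continuity, there is an $\mathcal I$-measurable level $\lambda^*$, taking finitely many values in $(0,\infty)$, with $\mathbb E\Psi(\lambda^*)\ge W-\varepsilon$.

Approximate $\lambda^*$ in probability by functions of finite balls. Use these to assign levels to the nodes of $G_j$, letting the radius grow slowly with $j$. By invariance, a vanishing fraction of edges join different levels. Delete these edges and any isolated nodes. The resulting graphs $H_j$ have a constant level on each component and converge locally to $(\mathsf G,o,\lambda^*)$.

In each component with at least $r$ nodes, choose a maximal set of *portals* at mutual distance greater than $2r$. Portals form a fraction at most $1/r$ of the nodes, and every node of such a component is within $2r$ of one.

There is $\mu_*<1$ such that, for all large even orders, some cubic graph $Y$ has all nontrivial transition eigenvalues in $[-\mu_*,\mu_*]$ (Friedman, 2008). For a component with portals and level $\lambda$, take one copy, called a *layer*, for each node of $Y$. Join the copies of each portal along the edges of $Y$. Choose $|Y|$ so that $M$ divided by the volume of the resulting graph tends to $\lambda$ as $M\to\infty$.

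Form $G'$ from disjoint copies of these graphs and of the components without portals, so that every component of $H_j$ has equally many copies in total. Degrees increase by at most 3, and the added edges form an $O(1/r)$ fraction. Thus $G'$ approaches the required local limit as $j$ and $r$ grow.

**The risk on $G'$.** We send $M,j,r,N$ and an auxiliary radius $R$ to infinity, in this order. Couple the neighborhoods of the root in $H_j$ with those in $\mathsf G$. With probability tending to 1, the $Q$-ball $S$ of the root lies in one layer and is farther than $R$ from every portal.

If $\mathsf G$ is recurrent, the long walk covers $S$ with probability tending to 1, as required. Assume now that $\mathsf G$ is transient.

Let $P_\mu$ be the following matrix on the component. At a non-portal it is the walk matrix. At a portal $x$ it gives weight $1/(\deg x+3)$ to each neighbor and weight $3\mu/(\deg x+3)$ to $x$. Diagonalizing the walk on $Y$ shows that, for $x,y$ in the same layer,

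$$\Big|P^t_{G'}(x,y)-\frac{P_1^t(x,y)}{|Y|}\Big|\le P^t_{\mu_*}(x,y).\tag{13}$$

The matrix $P_{\mu_*}$ describes a walk that is delayed or killed only at portals. Its survival probability decays exponentially, at a rate depending only on $r$ and the degree bound. Its visits to $y\in S$ are dominated by those of the ordinary walk, and it agrees with that walk for $R$ steps from $S$. Hence, for $x,y\in S$,

$$\sum_{t\ge1}(1-\theta^t)P^t_{\mu_*}(x,y)\le\frac{R^2}N+\sum_{t>R}P^t_{\mathsf G}(x,y)+o(1)\qquad(j\to\infty).\tag{14}$$

The right side vanishes in our order of limits, by transience.

Now use the overlay chain of Appendix A.1.2 on $G'$, with $n=1$, but take $\xi$ to be a Poisson process of rate $M/\lambda$. The second sum in (7) becomes $(\lambda/M)\sum_{t\ge0}\delta_t$, and the total level tends to $\lambda$ in probability.

The Cesàro averages of $P_1^t$ converge to its stationary law. Together with the choice of $|Y|$, (13) and (14), this gives $\|\Gamma-\widetilde\Gamma\|\to0$ on $S\times S$. Both kernels stay bounded in terms of $\lambda$, the degree bound and the Green function of $\mathsf G$.

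Lemma A.3(2) with $g=1$ shows that the two laws of $U\cap S$ merge. By Appendix A.4.1, the overlay loss tends to $\Psi(\lambda^*)$. Therefore $L_M(\ell;G')\to\mathbb E\Psi(\lambda^*)\ge W-\varepsilon$.

A diagonal choice of the parameters gives an admissible sequence of hosts and lengths. Since $\varepsilon$ was arbitrary, the right side of (3) is at least $W$. $\square$
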